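# The Price of De-correlation for Generalized Goodness-of-Fit Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

Correlated test statistics can be de-correlated before their $p$-values are combined, which makes the null distribution of every generalized goodness-of-fit (gGOF) statistic exactly computable. We determine how much power this must cost. The analyst may use any linear de-correlation, discard coordinates, add noise, and apply any symmetric test to the resulting independent $p$-values. For about $n^{1-\alpha}$ signals of strength $\sqrt{2r\log n}$ among $n$ covariates, the minimax detection boundary over all correlation matrices is $2\alpha-1$ for $1/2<\alpha\le3/5$, it is $(\sqrt{2-2\alpha}-\sqrt{2-3\alpha})^2$ for $3/5<\alpha<2/3$, and it is infinite for $\alpha>2/3$. The finite part is attained adaptively by Higher Criticism after a Cholesky transformation that is run in random order and stopped early. When the correlation matrix has bounded spectrum, the same procedure attains the boundary of the innovated transformation. For $\alpha>2/3$, the total signal energy that is necessary and sufficient has order $(n\log n)^{1/3}$. If all $n$ de-correlated statistics are kept, the order is $\sqrt n$ at every $\alpha>1/2$, so that in the worst case sparsity brings no benefit.

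## 1. Introduction

Goodness-of-fit statistics are a standard tool for detecting weak and rare signals. Given ordered $p$-values $P_{(1)}\le\dots\le P_{(m)}$, a gGOF statistic has the form $\sup_{\mathcal R}f(i/m,P_{(i)})$, where $f$ decreases in its second argument and $\mathcal R$ is a truncation domain (Zhang, Jin and Wu, 2018). Suppose that $n^{1-\alpha}$ of $n$ independent Gaussian statistics have mean $\sqrt{2r\log n}$. One member of the family, the Higher Criticism (HC), detects them whenever $r$ exceeds

$$
\rho(\alpha)=\begin{cases}\alpha-1/2,&1/2<\alpha\le3/4,\\ (1-\sqrt{1-\alpha})^2,&3/4<\alpha<1,\end{cases}
\tag{1}
$$

and no test does so below this boundary (Ingster, 1997; Donoho and Jin, 2004).

For correlated data, Zhang and Wu (2018) compare two transformations of the input statistics, both from Hall and Jin (2010). The de-correlation transformation (DT) multiplies by an inverse Cholesky factor, and the innovated transformation (IT) multiplies by the inverse correlation matrix. Zhang and Wu identify the IT with marginal model-fitting, and show that it gives an isolated signal at least the signal-to-noise ratio (SNR) that the DT gives. However, the IT leaves the $p$-values dependent. Their calculation of the null distribution is exact under equal correlation and approximate otherwise, and the analysis of the HC under general correlation is still regarded as hard (Jin, Ke and Wang, 2026). After the DT, this difficulty disappears.

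The Cholesky factor is only one of infinitely many ways to obtain independent $p$-values. This paper asks how much power is lost by the *best* one. Three problems are involved. First, the ordering of SNRs does not say whether a well-chosen de-correlation can match the IT. Secondly, if it cannot, the loss has to be established for all de-correlations and all gGOF statistics at once. Thirdly, an optimal de-correlation should be explicit and, if possible, free of the unknown signal parameters.

We measure signal strength by the SNR under the IT. Our main result is that the minimax detection boundary of de-correlated tests, over all correlation matrices, is

$$
\rho_{DT}(\alpha)=\begin{cases}2\alpha-1,&1/2<\alpha\le3/5,\\ \big(\sqrt{2-2\alpha}-\sqrt{2-3\alpha}\big)^2,&3/5<\alpha<2/3,\\ \infty,&2/3<\alpha<1.\end{cases}
\tag{2}
$$

On the least favorable matrices the IT still attains (1), so the gap is caused by de-correlation. We also give the boundary under a constraint on the effective rank, and the sharp order of signal strength needed when (2) is infinite.

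Earlier work has mostly studied particular de-correlations. Hall and Jin (2010) analyze the HC after the Cholesky transformation under a decay condition. Kotekal and Gao (2021) de-correlate equally correlated data to obtain minimax rates. Vsevolozhskaya et al. (2020) and Hébert, Causeur and Emily (2021) develop de-correlated tests for association studies, and Pournaderi (2026) pools tests over random orderings of the coordinates. Kessy, Lewin and Strimmer (2018) choose among whitening matrices by covariance criteria rather than by power. For marginal statistics, Arias-Castro, Candès and Plan (2011) attain (1) on weakly correlated designs. The work closest in spirit is that of Li and Fithian (2021), who bound the power of all fixed-design knockoff methods by viewing them as whitening through added noise. Their problem is variable selection, where each coordinate keeps its identity. In global testing the coordinates may also be rotated, merged or discarded, and we know of no earlier bound that covers these choices.

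Section 2 states the model. Section 3 defines the class of procedures and introduces the stopped DT. Section 4 gives the detection boundaries and rates, and Section 5 discusses their scope. All proofs are in the Appendix.

## 2. Models of Hypotheses

We observe

$$
T_M\sim N(R\theta,R),
\tag{3}
$$

where $R$ is a known positive definite $n\times n$ correlation matrix. In linear regression with known error variance, $T_M$ is the vector of marginal model-fitting statistics, $R$ is the correlation of the covariates after adjustment for controls, and $\theta$ holds the standardized coefficients (Zhang and Wu, 2018, Section 4.1). In the Gaussian mean model $T\sim N(\beta,\Sigma)$, the IT of $T$ satisfies (3) with $R=D\Sigma^{-1}D$ and $\theta=D^{-1}\beta$, where $D=\mathrm{diag}\{(\Sigma^{-1})_{jj}^{-1/2}\}$. In both cases $\theta_j$ is the SNR of an isolated signal under the IT.

Let $X=R^{1/2}$. Its columns $x_1,\dots,x_n$ are unit vectors, and (3) is equivalent to
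$$
Y=X^{-1}T_M\sim N(X\theta,I_n).
$$
We test

$$
H_0:\theta=0\qquad\text{versus}\qquad H_1:\theta_j=As_j\xi_j,\quad \xi_j\overset{iid}{\sim}\mathrm{Bernoulli}(\varepsilon),\quad\varepsilon=n^{-\alpha}.
$$

Here $\alpha\in(1/2,1)$ is fixed and the signs $s_j\in\{-1,1\}$ are arbitrary and non-random. The expected number of signals is $K=n\varepsilon$, and we call $\mathcal E=KA^2$ the *energy*. Power is averaged over $\xi$. The significance level $\gamma\in(0,1)$ is fixed.

The *effective rank* of $R$ is $n^2/\|R\|_F^2\in[1,n]$. For $0\le b<1$, let $\mathcal C_b$ be the class of matrices with effective rank at least $n^b$. Thus $\mathcal C_0$ contains every $R$.

## 3. De-correlation Transformations

In this section we first describe all procedures to which the lower bounds apply. Then we give the one that attains (2).

### 3.1 The Class of DT Procedures

**Definition.** A *de-correlation of size* $m\le n$ is
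$$
T^U=UY+Z_U\sim N(B\theta,I_m),\qquad B=UX,
$$
where $U$ is an $m\times n$ matrix with operator norm $\|U\|\le1$ and $Z_U\sim N(0,I_m-UU')$ is independent noise. It is *complete* if $m=n$ and $UU'=I_n$. A *DT procedure* is a de-correlation followed by a test that is invariant under permutations of the coordinates of $T^U$.

The case $UU'=I_m$ gives every linear function of $T_M$ with identity covariance. Examples are the Cholesky transformation in any order, the symmetric root, and any set of principal components. Permutation-invariant tests include every gGOF test and the double-adaptation omnibus of Zhang and Wu (2018), with one-sided or two-sided $p$-values. They also include the summation, chi-squared and Fisher tests.

A DT procedure may be randomized and may depend on $R$, $\alpha$, $A$ and the signs. We say that a class of procedures is *powerless* if the supremum over the class of power minus type I error tends to 0.

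For the upper bounds two gGOF statistics suffice. With two-sided $p$-values $P_i=2\bar\Phi(|T^U_i|)$, let

$$
HC_m=\max_{1\le i\le m}\frac{\sqrt m\,(i/m-P_{(i)})}{\sqrt{P_{(i)}(1-P_{(i)})}},\qquad
S_m=\max_{1\le i\le m}\frac{\sqrt m\,(i/m-P_{(i)})}{P_{(i)}^{1/4}}.
$$

Each is compared with its exact level-$\gamma$ critical value for $m$ independent uniform $p$-values.

### 3.2 The Stopped DT

Let $\eta=1/\log n$. The *stopped DT* has three steps.

1. Draw a uniformly random ordering $\pi$ of the covariates. Let $\Pi_k$ be the projection onto the span of $x_{\pi(1)},\dots,x_{\pi(k)}$.
2. Let $m$ be the first $k$ for which $v_k=n^{-1}\sum_{j=1}^n\|\Pi_kx_j\|^2\ge\eta$.
3. Apply the Cholesky DT to the marginal statistics of covariates $\pi(1),\dots,\pi(m)$, and discard the rest.

In words, covariates are sampled until they explain a fraction $\eta$ of the total variance of all covariates. The rows of $U$ are the Gram–Schmidt vectors of $x_{\pi(1)},\dots,x_{\pi(m)}$. The size $m$ does not depend on $T_M$, so a gGOF test that follows has exact level. The computation is a partial Cholesky factorization and takes $O(nm^2)$ operations.

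Random pivoting is familiar in low-rank approximation (Chen et al., 2025), and the near-orthogonality of a small random set of columns goes back to Bourgain and Tzafriri (1987). Here the role of the stopping rule is to make both of its outcomes useful. If $m$ is large, many signals fall among the sampled covariates, and most of them keep almost their full SNR. If $m$ is small, a fraction $\eta$ of the energy of *all* signals is concentrated in few coordinates.

## 4. Detection Boundaries

In this section we first treat signals of strength $A=\sqrt{2r\log n}$. Then we turn to the two situations in which such signals are too weak.

### 4.1 Weak and Rare Signals

For $\alpha<c\le1$, define

$$
\rho_c(\alpha)=c\,\rho(\alpha/c)=\begin{cases}\alpha-c/2,&\alpha\le3c/4,\\ (\sqrt c-\sqrt{c-\alpha})^2,&\alpha>3c/4.\end{cases}
$$

This is the boundary for $n^c$ independent statistics, each of which carries a signal with probability $n^{-\alpha}$.

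**Theorem 1.** *Let $c^*=\max\{b,2-2\alpha\}>\alpha$ and $A=\sqrt{2r\log n}$ with $r>\rho_{c^*}(\alpha)$. The power of the HC after the stopped DT tends to 1, uniformly over $R\in\mathcal C_b$ and over the signs.*

The least favorable correlations come from $n$ random covariates observed on $d$ subjects, where $\sqrt n\le d\le n$. We put

$$
R^{(d)}=(1-1/n)Z'Z+I_n/n,
$$

where $Z$ is a fixed $d\times n$ matrix with entries $\pm d^{-1/2}$ that has the typical properties listed in Lemma 3 of the Appendix. Whenever $R=R^{(d)}$, all signs are taken positive.

**Theorem 2.** *Let $\max\{1/2,2-2\alpha\}<c<1$, $d=\lceil n^c\rceil$, $R=R^{(d)}$ and $A=\sqrt{2r\log n}$. The class of all DT procedures is powerless if $c>\alpha$ and $r<\rho_c(\alpha)$. If $c<\alpha$, it is powerless for every $r$.*

**Corollary 3.** *The minimax detection boundary of DT procedures over $\mathcal C_b$ is $\rho_{c^*}(\alpha)$ if $c^*>\alpha$, and is infinite if $c^*<\alpha$. For $b=0$ it equals $\rho_{DT}(\alpha)$ in (2).*

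The matrices $R^{(d)}$ cause no such loss for the IT. The next statement is a version, for our signal model, of a result of Arias-Castro, Candès and Plan (2011).

**Proposition 4.** *Let $R=R^{(d)}$ with $d\ge n^c$ for a fixed $c>2-2\alpha$, and let $A=\sqrt{2r\log n}$ with $r>\rho(\alpha)$. There is a gGOF test based on $T_M$ whose two error probabilities tend to 0.*

Table 1 compares the two boundaries.

| $\alpha$ | 0.55 | 0.60 | 0.625 | 0.65 | 0.66 | 0.70 |
|---|---|---|---|---|---|---|
| $\rho(\alpha)$ | 0.050 | 0.100 | 0.125 | 0.150 | 0.160 | 0.200 |
| $\rho_{DT}(\alpha)$ | 0.100 | 0.200 | 0.263 | 0.376 | 0.467 | $\infty$ |

*Table 1: Values of the boundaries (1) and (2).*

Three consequences deserve comment. First, de-correlation is free under moderate dependence. If $\|R\|=n^{o(1)}$, then $R$ eventually lies in $\mathcal C_b$ for each $b<1$, so the stopped DT succeeds whenever $r>\rho(\alpha)$. This covers Toeplitz $\Sigma$ with spectral density bounded away from zero. There the stopped DT reaches the boundary of the innovated HC (Hall and Jin, 2010; Zhang and Wu, 2018), with an exact null distribution and no decay assumption.

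Secondly, the stopped DT uses none of $\alpha$, $r$ and $b$, whereas the lower bound allows all of them to be known. Adaptation therefore costs nothing at the level of the boundary.

Thirdly, the exponent $2-2\alpha$ has a simple meaning. Concentrating the energy in $d$ coordinates works when $K\gg\sqrt d$, and so fails beyond $d=K^2$. At that dimension a de-correlation can preserve the SNR of only about $d$ covariates. These contain about $\varepsilon d=n^{2-3\alpha}$ signals, a number that vanishes when $\alpha>2/3$.

### 4.2 Very Sparse Signals

When $\alpha>2/3$, the signal strength must grow polynomially. The following result gives its exact order.

**Theorem 5.** *Let $2/3<\alpha<1$.*

1. *If $\mathcal E/(n\log n)^{1/3}\to\infty$, then for each $R$ there is a de-correlation, depending only on $R$, $\alpha$ and $A$, after which the power of $S_m$ tends to 1. The convergence is uniform over $R$ and over the signs.*
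2. *If $\mathcal E/(n\log n)^{1/3}\to0$, then the class of all DT procedures is powerless at $R^{(d)}$ with $d=\lceil(n\log n)^{2/3}\rceil$.*

The de-correlation in the first part either keeps the leading principal components, or symmetrically orthogonalizes just enough covariates to catch a few signals. By Proposition 4, energy of order $K\log n$ suffices for the IT at the matrix in the second part. The price of independent $p$-values is thus at least a factor $n^{\alpha-2/3-o(1)}$ in squared SNR.

### 4.3 Complete De-correlations

The usual DT keeps all $n$ coordinates. In the worst case this is much more expensive.

**Theorem 6.** *Let $1/2<\alpha<1$.*

1. *If $\mathcal E/\sqrt n\to\infty$, then the power of $S_n$ tends to 1, uniformly over $R$, the signs and all complete de-correlations.*
2. *If $\mathcal E/\sqrt n\to0$, then the class of DT procedures of size $n$ is powerless at $R^{(d)}$ with $d=\lceil\sqrt n\log n\rceil$.*

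The order $\sqrt n$ is that of the chi-squared test, which ignores sparsity. Hence discarding coordinates is essential in Theorems 1 and 5. The truncation domain $\mathcal R$ of a gGOF statistic cannot replace it, because $\mathcal R$ acts after the $p$-values are sorted and their labels are lost.

## 5. Discussion

The advantage of the IT over de-correlation has two sources. One is the choice of the Cholesky order and the habit of keeping every coordinate. For matrices of nearly full effective rank, random ordering with early stopping removes the loss in the detection boundary. The other source is the requirement that the $p$-values be independent and be treated symmetrically. This loss cannot be removed, and Corollary 3 and Theorem 5 give its size. A complete de-correlation is invertible, so the information is lost only when the labels of the $p$-values are ignored. These results explain why null calculations under dependence are needed when covariates far outnumber subjects.

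Several questions remain. First, we have not treated the edge case $c^*=\alpha$, which is $\alpha=2/3$ when $b=0$. Secondly, the de-correlation in Theorem 5 uses the signal parameters, and we do not know whether the same order can be attained adaptively. Thirdly, the power results are asymptotic and assume a Gaussian model with known $R$. The choice $\eta=1/\log n$ is convenient for the proofs, and its finite-sample performance has not been studied.

## Appendix A: Proofs

The letter $C$ denotes constants that may change from line to line. "With high probability" means with probability tending to 1. We repeatedly use the following bound for fixed scalars or vectors $y_j$:

$$
E\Big\|\sum_{j\in J}\xi_jy_j\Big\|^2\le\varepsilon\sum_{j\in J}\|y_j\|^2+\varepsilon^2\Big\|\sum_{j\in J}y_j\Big\|^2\le(\varepsilon+\varepsilon^2|J|)\sum_{j\in J}\|y_j\|^2.
\tag{4}
$$

We also use the exponent calculation of Donoho and Jin (2004). If $\alpha<c\le1$, $\rho_c(\alpha)<r<c$ and $q=\min\{4r,c\}$, then

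$$
c-\alpha-(\sqrt q-\sqrt r)^2>(c-q)/2\ge0.
\tag{5}
$$

For $q=4r$, this says $r>\alpha-c/2$, which holds because $\rho_c(\alpha)\ge\alpha-c/2$. For $q=c<4r$, it says $\sqrt r>\sqrt c-\sqrt{c-\alpha}$. This is the assumption when $\alpha>3c/4$, and otherwise follows from $\sqrt r>\sqrt c/2$.

### Lemmas for the Upper Bounds

**Lemma 1.** *Let $T\sim N(\mu,I_m)$ with $1\le m\le n$, and let $n\to\infty$.*

*(a) The power of $HC_m$ tends to 1 if $\|\mu\|^2\ge\sqrt m\log^3n$.*

*(b) Fix $c\in(\alpha,1]$ and $r>\rho_c(\alpha)$. The power of $HC_m$ tends to 1 if $m\ge n^c$ and at least $\varepsilon m/8$ coordinates have $|\mu_i|\ge\sqrt{2r\log n}$.*

*(c) The power of $S_m$ tends to 1 if $\|\mu\|^2/\sqrt m\to\infty$ or if $\max_i|\mu_i|\ge4\sqrt{\log n}$.*

*Proof.* Under $H_0$, as $m\to\infty$, $HC_m=O_P(\sqrt{\log\log m})$ (Jaeschke, 1979) and $S_m=O_P(1)$ (O'Reilly, 1974). For large $n$ and all $m\le n$, their critical values are therefore at most $\log n$ and $C$, respectively.

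Write $p=p(t)=2\bar\Phi(t)$ and $N=N(t)=\#\{i:|T_i|>t\}$. Both statistics are positive, and their terms decrease in $P_{(i)}$. Taking $i=N$ when $N>mp$ gives

$$
HC_m\ge\frac{N-mp}{\sqrt{mp}},\qquad S_m\ge\frac{N-mp}{\sqrt m\,p^{1/4}}\qquad\text{for all }t>0.
\tag{6}
$$

Let $\Delta=EN-mp$. Every coordinate contributes a nonnegative amount to $\Delta$, and $\operatorname{Var}N\le mp+\Delta$. By Chebyshev's inequality, $HC_m$ rejects with high probability if

$$
\Delta\to\infty\quad\text{and}\quad\Delta\ge2\sqrt{mp}\,\log n.
\tag{7}
$$

(a) If some $|\mu_i|\ge3\sqrt{\log n}$, then $P_{(1)}\le n^{-2}$ with high probability, and $HC_m\ge\sqrt n/2$. Otherwise take $t=1$. We have $P(|T_i|>1)-p\ge\min\{\mu_i^2,1\}/C\ge\mu_i^2/(C\log n)$. Hence $\Delta\ge\sqrt m\log^2n/C$, and (7) holds.

(b) Since $\rho_c(\alpha)<c$, we may decrease $r$ so that $r<c$. Take $t=\sqrt{2q\log n}$ with $q$ as in (5). Then $p=n^{-q+o(1)}$ and $\Delta\ge m\,n^{-\alpha-(\sqrt q-\sqrt r)^2+o(1)}$. As $m\ge n^c$, (5) implies (7).

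(c) By (6),
$$
\|T\|^2-m=\int_0^\infty2t\{N(t)-mp(t)\}\,dt\le\sqrt m\,S_m\int_0^\infty2t\,p(t)^{1/4}dt=C\sqrt m\,S_m.
$$
The left side has mean $\|\mu\|^2$ and variance $2m+4\|\mu\|^2$, which proves the first claim. Under the second condition, $P_{(1)}\le n^{-4}$ with high probability, and then $S_m\ge\sqrt n/2$. ∎

The next lemma rules out substantial cancellation among randomly placed signals.

**Lemma 2.** *Let $\|y_j\|\le1$ and $V=\varepsilon\sum_j\|y_j\|^2\to\infty$. If $u=o(\sqrt V)$, then $P(\|\sum_j\xi_jy_j\|\le u)\to0$.*

*Proof.* Let $g$ be an independent standard Gaussian vector, $a_j=g'y_j$ and $W=\sum_j\xi_ja_j$. Conditioning on $\xi$ shows that the probability in question is at most $2P(|W|\le u)$.

Given $g$, the variance of $W$ is $\sigma^2=\varepsilon(1-\varepsilon)\sum a_j^2$. The sum of the third absolute central moments of its terms is at most $M=\varepsilon\sum|a_j|^3$. We have $E\sigma^2\ge V/2$ and $EM\le2V$.

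Since $\sigma^2$ is a nonnegative Gaussian quadratic form, $Ee^{-\lambda\sigma^2}\le(1+2\lambda E\sigma^2)^{-1/2}$ for $\lambda>0$. The choice $\lambda=1/(2\delta E\sigma^2)$ gives $P(\sigma^2\le\delta V/2)\le\sqrt{e\delta}$. By the Berry–Esseen theorem, $P(|W|\le u\mid g)\le u/\sigma+2M/\sigma^3$. Hence
$$
P(|W|\le u)\le\sqrt{e\delta}+\frac{u}{(\delta V/2)^{1/2}}+\frac{4V}{(\delta V/2)^{3/2}}.
$$
Let $n\to\infty$ and then $\delta\to0$. ∎

### Proof of Theorem 1

By continuity, choose $c\in(\alpha,c^*)$ and $r'$ with $\rho_c(\alpha)<r'<r$. The stopping rule gives

$$
n\eta\le\|B\|_F^2=\operatorname{tr}(\Pi_mXX')\le\sqrt m\,\|R\|_F,\qquad\text{so that}\qquad m\ge\eta^2n^b.
\tag{8}
$$

Call step $k$ *bad* if $k\le m$ and $\|\Pi_{k-1}x_{\pi(k)}\|^2>\sqrt\eta$. The event $\{k\le m\}=\{v_{k-1}<\eta\}$ is determined by the first $k-1$ draws. On this event, the average of $\|\Pi_{k-1}x_j\|^2$ over the unused $j$ is below $\eta$, since the used ones have the maximal value 1. Thus each step is bad with conditional probability at most $\sqrt\eta$. By a union bound over $k$ and over subsets of the first $k$ steps,
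$$
P(\text{more than }m/4\text{ steps are bad})\le\sum_{k\ge1}2^k\eta^{k/8}\to0.
$$
Fix an ordering with at most $m/4$ bad steps. At every other step $k\le m$ we have $B_{k,\pi(k)}^2\ge1-\sqrt\eta$. Put $\mu=B\theta$, and note that the columns of $B$ have norm at most 1.

First suppose that $m<n^c$. For large $n$, (8) excludes $c<b$, so $c<2-2\alpha$. Apply Lemma 2 to the signed columns of $B$. Here $V\ge K\eta$ by (8), and $\sqrt m\log^3n/A^2=o(K\eta)$. Therefore $\|\mu\|^2\ge\sqrt m\log^3n$ with high probability, and Lemma 1(a) applies.

Next suppose that $m\ge n^c$. Let $J=\{\pi(1),\dots,\pi(m)\}$, and write $\mu=\zeta+\nu$, where $\zeta$ comes from the signals in $J$ and $\nu$ from the others. These two vectors are independent. Moreover,
$$
\zeta_k=As_{\pi(k)}\xi_{\pi(k)}B_{k,\pi(k)}+Ae_k,\qquad e_k=\sum_{j\in J\setminus\{\pi(k)\}}s_j\xi_jB_{kj},
$$
and $e_k$ is independent of $\xi_{\pi(k)}$. Since $\alpha>1/2$, we have $\delta_n=A^2(\varepsilon+\varepsilon^2n)\to0$. By (4),

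$$
E\|\zeta\|^2\le\delta_nm,\qquad E\,\#\{k:\xi_{\pi(k)}=1,\ A|e_k|>1\}\le\delta_n\varepsilon m.
\tag{9}
$$

Condition on $\nu$. If $\|\nu\|^2\ge m/2$, then (9) gives $\|\mu\|^2\ge m/4$ with high probability, and Lemma 1(a) applies again.

Otherwise, at least $m/4$ of the steps $k\le m$ are not bad and have $|\nu_k|<1$. As $\varepsilon m\to\infty$, with high probability at least $\varepsilon m/5$ of them have $\xi_{\pi(k)}=1$. By (9), with high probability at least $\varepsilon m/8$ of these also have $A|e_k|\le1$. For such $k$ and large $n$,
$$
|\mu_k|\ge A(1-\sqrt\eta)^{1/2}-2\ge\sqrt{2r'\log n}.
$$
Lemma 1(b) completes the proof. All bounds are uniform in $R\in\mathcal C_b$ and in the signs. ∎

### Lemmas for the Lower Bounds

**Lemma 3.** *There is an absolute constant $C_0$ such that, for large $n$ and $\sqrt n\le d\le n$, some $d\times n$ matrix $Z$ with entries $\pm d^{-1/2}$ and columns $z_j$ satisfies:*

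*(i) $\|Z_J\|^2\le C_0(1+|J|\log n/d)$ for every set $J$ of columns;*

*(ii) $\|Z\|^2\le C_0n/d$;*

*(iii) $\|\sum_jz_j\|^2\le2n$;*

*(iv) $|z_j'z_l|\le C_0\sqrt{\log n/d}$ for $j\ne l$.*

*Proof.* Take independent uniform signs. A $d\times k$ sign matrix has norm at most $C(\sqrt d+\sqrt k+t)$ with probability at least $1-2e^{-t^2}$ (Vershynin, 2018, Theorem 4.4.5). The choice $t^2=2k\log n$ and a union bound give (i) with high probability, and $t^2=n$ gives (ii). Hoeffding's inequality gives (iv) with high probability. Finally, $E\|\sum z_j\|^2=n$, so (iii) has probability at least $1/2$. ∎

The next lemma shows that no de-correlation can align with many more than $d$ covariates.

**Lemma 4.** *Let $H$ be an $m\times d$ matrix with rows $h_i$, where $m\le n$ and $\|H\|\le1$. Put $B=HZ$, $m'=\min\{m,d\}$ and $\tau^2=2C_0\log n/d$. Then $\|h_i\|\le1$, $\sum_i\|h_i\|^2\le m'$, and*

$$
\sum_jB_{ij}^2\le C_0\frac nd\|h_i\|^2,\qquad\sum_jB_{ij}^2\,1\{|B_{ij}|>\tau\}\le2C_0\|h_i\|^2.
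\tag{10}
$$

*For $u\ge\tau$, let $\mu_i^{(u)}=A\sum_j\xi_jB_{ij}1\{|B_{ij}|\le u\}$. With probability at least $1-2/n$,*

$$
\max_i|\mu_i^{(u)}|\le C\Big(\sqrt{\varepsilon\mathcal E}+\sqrt{\mathcal E\log n/d}+Au\log n\Big).
\tag{11}
$$

*Proof.* The bounds on $h_i$ follow from $\|H\|\le1$, and the first part of (10) follows from (ii). Let $J=\{j:|B_{ij}|>\tau\}$ and $w=\sum_{j\in J}B_{ij}^2\ge|J|\tau^2$. By (i),
$$
w\le C_0\|h_i\|^2+|J|\tau^2/2\le C_0\|h_i\|^2+w/2,
$$
which is the second part.

It follows that $\sum_{j\in J}|B_{ij}|\le2C_0/\tau\le C\sqrt n$. By (iii), $|\sum_jB_{ij}|\le\sqrt{2n}$. Thus $|E\mu_i^{(u)}|\le C\varepsilon A\sqrt n=C\sqrt{\varepsilon\mathcal E}$. The variance of $\mu_i^{(u)}$ is at most $C_0\mathcal E/d$, and its summands are bounded by $Au$. Bernstein's inequality and a union bound give (11). ∎

The last lemma bounds the power of any symmetric test at a fixed mean vector. Its truncation step follows Ingster (1997). Han and Niles-Weed (2024) give a general theory of permutation mixtures; an elementary bound is enough here.

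**Lemma 5.** *Let $\mu\in\mathbb R^m$, $\kappa=\#\{i:|\mu_i|>1\}$ and $\max_i|\mu_i|\le a\le t\le\infty$, with $a$ finite. Put $\ell_m=\log(em)$ and $\Lambda=\exp\{a^2/2-(2a-t)_+^2/4\}$. For every permutation-invariant test, the rejection probabilities under $N(\mu,I_m)$ and $N(0,I_m)$ differ by at most*

$$
\frac C{\sqrt m}\Big(\Big|\sum_i\mu_i\Big|+\|\mu\|^2+\sqrt{\ell_m}\,\|\mu\|\Big)+C\,\Gamma,\qquad\Gamma=\kappa e^{-(t-a)^2/2}+\kappa\Lambda\sqrt{\ell_m/m}.
\tag{12}
$$

*Proof.* Let $\phi$ be the standard normal density. If $|\mu_i|\le1$, put $L_i(x)=e^{\mu_ix-\mu_i^2/2}$. Otherwise put
$$
L_i(x)=e^{\mu_ix-\mu_i^2/2}1\{|x|\le t\}+w_i,\qquad w_i=P(|N(\mu_i,1)|>t)\le e^{-(t-a)^2/2}.
$$
In the second case $L_i\phi$ is a density within total variation distance $w_i$ of $N(\mu_i,1)$.

Let $Q$ be the law of a vector $T$ whose coordinates, given a uniform permutation $\pi$, are independent with densities $L_{\pi(k)}\phi$. By invariance, replacing $N(\mu,I_m)$ by $Q$ changes the rejection probability by at most $\kappa e^{-(t-a)^2/2}$.

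Write $g_i=L_i-1$, with norms taken in $L^2(\phi)$, and let $\bar g_I$ be the average of the $g_i$ over $i\in I$. Given $T_1,\dots,T_{k-1}$ and $\pi(1),\dots,\pi(k-1)$, the density of $T_k$ is $(1+\bar g_I)\phi$. Here $I$ is the set of the $l=m-k+1$ unused indices, which is a uniform $l$-subset. The variance formula for sampling without replacement gives
$$
E\|\bar g_I\|^2\le\frac1{m^2}\Big\|\sum_ig_i\Big\|^2+\frac1{lm}\sum_i\|g_i\|^2.
$$
Now use the chain rule for Kullback–Leibler divergence, its convexity, and its bound by the chi-squared divergence. Summing over $l$ yields
$$
KL\big(Q\,\|\,N(0,I_m)\big)\le\frac1m\Big\|\sum_ig_i\Big\|^2+\frac{\ell_m}m\sum_i\|g_i\|^2.
$$

If $|\mu_i|\le1$, then $\|g_i\|^2\le2\mu_i^2$ and $\|g_i-\mu_ix\|^2=e^{\mu_i^2}-1-\mu_i^2\le\mu_i^4$. If $|\mu_i|>1$, then
$$
\|g_i\|^2\le e^{\mu_i^2}\Phi(t-2|\mu_i|)\le\exp\{\mu_i^2-(2|\mu_i|-t)_+^2/2\}\le\Lambda^2,
$$
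because the exponent increases in $|\mu_i|$ on $[0,t]$. The sum of $|\mu_i|$ over these large coordinates is at most $\|\mu\|^2$. Therefore
$$
\Big\|\sum_ig_i\Big\|\le\Big|\sum_i\mu_i\Big|+2\|\mu\|^2+\kappa\Lambda,\qquad\sum_i\|g_i\|^2\le2\|\mu\|^2+\kappa\Lambda^2.
$$
Pinsker's inequality gives (12). ∎

### A Reduction Common to All Lower Bounds

Let $R=R^{(d)}$. It suffices to consider an arbitrary sequence of non-random de-correlations, since we can condition on any randomization. In each application we will have

$$
\mathcal E=o(\sqrt n),\qquad\mathcal E\log n/d\to0,\qquad\mathcal Em'/d=o(\sqrt m).
\tag{13}
$$

Because $m'\le\sqrt{md}$ and $\sqrt n\le d\le n$, all three conditions hold whenever $\mathcal E=o(\sqrt d)$.

Let $\tilde X$ be the matrix obtained by stacking $\sqrt{1-1/n}\,Z$ on $n^{-1/2}I_n$. Since $\tilde X'\tilde X=X'X$, we have $X=O'\tilde X$ for a matrix $O$ with orthonormal columns. Hence $UX=HZ+n^{-1/2}H_0$ with $\|H\|\le1$ and $\|H_0\|\le1$. As $E\|n^{-1/2}H_0\theta\|^2\le\mathcal E/n\to0$, dropping the second term changes the power by $o(1)$. So we may take $B=HZ$ and $\mu=B\theta$.

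By the first inequality in (4), together with (ii) and (iii),
$$
E\|\mu\|^2\le C_0\mathcal Em'/d+2\varepsilon\mathcal E=o(\sqrt m),\qquad\frac1mE\Big(\sum_i\mu_i\Big)^2\le C_0\mathcal E/d+2\varepsilon\mathcal E\to0.
$$
Thus the first term of (12) tends to 0 in probability. Differences of probabilities are bounded, so it remains only to choose $a$ and $t$ for which $\Gamma\to0$ in probability.

### Proof of Theorem 2 and Corollary 3

Since $c>2-2\alpha$, we have $\mathcal E=o(\sqrt d)$, and (13) holds. Take $u=1/\log^2n$, and call an entry of $B$ *large* if its absolute value exceeds $u$. By (11), $\max_i|\mu_i^{(u)}|\le1$ with high probability.

By (10), row $i$ has at most $2C_0\|h_i\|^2\log^4n$ large entries. The probability that some row has two large entries at signal positions is at most $Cn\varepsilon^2\log^8n\to0$. The expected number of rows with at least one such entry is at most $C\varepsilon m'\log^4n$. Since $|B_{ij}|\le1$, with high probability
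$$
\max_i|\mu_i|\le A+1,\qquad\kappa\le\varepsilon m'\log^5n.
$$
In particular, $\kappa\le n^{c-\alpha+o(1)}$ and $\kappa\sqrt{\ell_m/m}\le n^{c/2-\alpha+o(1)}$.

If $c<\alpha$, then $\kappa=0$ and $\Gamma=0$. Otherwise choose $r'\in(r,\rho_c(\alpha))$ and put $a=\sqrt{2r'\log n}$.

If $\alpha\le3c/4$, take $t=\infty$. Then $\Gamma\le n^{c/2-\alpha+r'+o(1)}\to0$.

If $\alpha>3c/4$, then $\rho_c(\alpha)>c/4$, and we may assume $r'>c/4$. Take $t=\sqrt{2c\log n}$, so that $\Lambda=n^{r'-(2\sqrt{r'}-\sqrt c)^2/2}$. Both terms of $\Gamma$ are then at most
$$
n^{c-\alpha-(\sqrt c-\sqrt{r'})^2+o(1)},
$$
which tends to 0 because $\sqrt{r'}<\sqrt c-\sqrt{c-\alpha}$. This proves Theorem 2.

For the corollary, (ii) gives $\|R^{(d)}\|_F^2\le n\|R^{(d)}\|\le Cn^2/d$. Hence $R^{(d)}\in\mathcal C_b$ for large $n$ whenever $c>b$. If $c^*>\alpha$ and $r<\rho_{c^*}(\alpha)$, apply Theorem 2 with $c$ slightly above $c^*$. If $c^*<\alpha$, apply it with $\max\{c^*,1/2\}<c<\alpha$. Theorem 1 is the matching upper bound. Substituting $c^*=2-2\alpha$ gives (2). ∎

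### Proof of Proposition 4

Choose $r'$ with $\rho(\alpha)<r'<\min\{r,1\}$. Put $q=\min\{4r',1\}$, $t=\sqrt{2q\log n}$, $p=2\bar\Phi(t)$ and
$$
\Delta=K\bar\Phi\big(t-\sqrt{2r'\log n}\big)=n^{1-\alpha-(\sqrt q-\sqrt{r'})^2+o(1)}.
$$
Reject when at least $np+\Delta/2$ coordinates of $T_M$ exceed $t$ in absolute value. This test thresholds one ordered $p$-value, so it is a gGOF test.

By (5) with $c=1$, $\Delta$ exceeds $1+\sqrt{np}$ by a positive power of $n$. It also exceeds $np/\sqrt d$ by a positive power of $n$, because $2\sqrt{qr'}-r'>\alpha-c/2$. Indeed, the left side equals $3r'>2\alpha-1>\alpha-c/2$ if $q=4r'$, and it equals $1-(1-\sqrt{r'})^2>\alpha$ if $q=1$.

Let $M^*$ be the set of signals. With high probability, $|M^*|=(1+o(1))K$. By (ii)–(iv) and Bernstein's inequality, as in (11), also $\max_j|(R\theta)_j-\theta_j|\le n^{-\delta}$ with high probability, for some $\delta>0$. Fix such a $\theta$. The probabilities $p_j=P(|T_{Mj}|>t)$ then satisfy $p\le p_j\le2p$ outside $M^*$, and $p_j\ge\Delta/K$ on $M^*$.

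By Mehler's formula, the number of exceedances in a set $I$ has variance $\sum_{k\ge1}a_k'R_{II}^{\circ k}a_k$. Here $\circ k$ denotes the entrywise power, and $a_{kj}$ is the $k$th normalized Hermite coefficient of the $j$th indicator. In particular, $\sum_ka_{kj}^2\le p_j$.

For $I=M^*$, (iv) and $K\sqrt{\log n/d}\to0$ give $\|R_{II}^{\circ k}\|\le2$. The variance is at most twice the mean, so the count is at least $2\Delta/3$ with high probability.

For the complement of $M^*$, Schur's inequality gives $\|R^{\circ k}\|\le\|R\|\le Cn/d$. For $k\ge5$, (iv) and $d\ge\sqrt n$ give $\|R^{\circ k}\|\le2$. For $k\le4$, Hölder's inequality gives $a_{kj}^2\le p^2n^{o(1)}$. The variance is therefore at most $4np+n^{2+o(1)}p^2/d=o(\Delta^2)$, and the mean is at least $np-o(\Delta)$.

Under $H_0$ the same variance bound holds for the total count, whose mean is $np$. Chebyshev's inequality completes the proof. ∎

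### Proof of the Lower Bounds in Theorems 5 and 6

In Theorem 5 we have $\mathcal E=o(\sqrt d)$. In Theorem 6 we have $m=n$, $\mathcal E=o(\sqrt n)$ and $d\ge\sqrt n\log n$. Thus (13) holds in both cases. In both cases, moreover,
$$
\varepsilon d\to0,\qquad\mathcal Ed/n=o(\log n).
$$

Apply (11) with $u=\tau$. Since $(A\tau\log n)^2=C(\mathcal E\log n/d)(\log^2n)/K\to0$, we have $\max_i|\mu_i^{(\tau)}|\le1/2$ with high probability.

By (10), each row of $B$ has at most $d$ entries exceeding $\tau$ in absolute value. Applying (4) row by row gives
$$
E\|\mu-\mu^{(\tau)}\|^2\le2C_0A^2(\varepsilon+\varepsilon^2d)m'\le C\mathcal Em'/n=o(m'\log n/d)=o(\ell_m).
$$
The last step holds because $x/\log(ex)$ increases on $[1,\infty)$ and $d\ge\sqrt n$.

Hence there is a sequence $\delta_n\to0$ such that $\|\mu-\mu^{(\tau)}\|^2\le\delta_n\ell_m$ with high probability. Then $\kappa\le4\delta_n\ell_m$, and we may take $a=\sqrt{\delta_n\ell_m}+1/2$ and $t=\infty$. This gives
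$$
\Gamma\le C\delta_n\,\ell_m^{3/2}(em)^{\delta_n}m^{-1/2}\le C\delta_n\to0,
$$
uniformly in $m\ge1$. ∎

### Proof of the Upper Bounds in Theorems 5 and 6

For a complete de-correlation the columns of $B$ are unit vectors. If $\mathcal E/\sqrt n\to\infty$, Lemma 2 with $V=K$ shows that $\|B\theta\|^2/\sqrt n\to\infty$ in probability. Lemma 1(c) then proves the first part of Theorem 6.

For Theorem 5, let $d=\lceil(n\log n)^{2/3}\rceil$, and let $\Pi$ be the projection onto the $d$ leading eigenvectors of $XX'$.

First suppose that $\sum_j\|\Pi x_j\|^2\ge n/2$. Take these eigenvectors as the rows of $U$. Lemma 2 applies with $V\ge K/2$, and $\mathcal E/\sqrt d\to\infty$. So $\|B\theta\|^2/\sqrt d\to\infty$ in probability, and Lemma 1(c) applies.

Now suppose that $\sum_j\|\Pi x_j\|^2<n/2$, and put $G=X'(I-\Pi)X$. Then $\|G\|\le n/d$ and $\|G\|_F^2\le n^2/d$. Since $\operatorname{tr}G>n/2$ and $G_{jj}\le1$, at least $n/3$ indices have $G_{jj}\ge1/4$. Define
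$$
\omega=\min\Big\{\log n,\ \big(\mathcal E/(n\log n)^{1/3}\big)^{1/2}\Big\}\to\infty,\qquad m=\lceil\omega/\varepsilon\rceil.
$$
Because $2/3<\alpha<1$, we have $d\le m\le n/3$ for large $n$. A random $m$-subset $J$ of those indices has $E\|G_{JJ}\|_F^2\le m+9m^2/d$. Fix a subset with $\|G_{JJ}\|_F^2\le10m^2/d$.

By polar decomposition, $(I-\Pi)X_J=U'G_{JJ}^{1/2}$, where $U$ has $m$ orthonormal rows in the range of $I-\Pi$. This is possible because $m\le n-d$. Use this $U$, and index its rows by $J$. The columns of $B=UX$ indexed by $J$ then form the matrix $G_{JJ}^{1/2}$.

Hölder's inequality for the spectral measure of $G_{JJ}$ at coordinate $j$ gives $G_{jj}^3\le B_{jj}^2\,(G_{JJ}^2)_{jj}$. At least $m/2$ indices $j\in J$ have $(G_{JJ}^2)_{jj}\le20m/d$. Call them *good*. Every good index satisfies
$$
B_{jj}\ge h:=\sqrt{\frac d{1280\,m}},\qquad\text{and}\qquad A^2h^2\ge\frac{\mathcal Ed}{Cn\omega}\ge\frac{\omega\log n}C.
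$$

Write
$$
\mu_j=As_j\xi_jB_{jj}+Ae_j+\nu_j,\qquad e_j=\sum_{l\in J\setminus\{j\}}s_l\xi_lB_{jl},
$$
where $\nu$ comes from the signals outside $J$. Since $\sum_{l\in J}B_{jl}^2=G_{jj}\le1$, (4) gives $Ee_j^2\le3\varepsilon\omega$. Thus $P(|e_j|>h/4)\le C\omega^2/d$.

Condition on $\nu$. If some good $j$ has $|\nu_j|>Ah/2$, fix one such $j$. With high probability $\xi_j=0$ and $|e_j|\le h/4$, so $|\mu_j|\ge Ah/4$.

Otherwise all good indices have $|\nu_j|\le Ah/2$. With probability at least $1-e^{-\omega/2}$, one of them is a signal. Because $e_j$ is independent of $\xi_j$, the probability that some good signal has $|e_j|>h/4$ is at most $C\omega^3/d\to0$. Again, with high probability, some $|\mu_j|\ge Ah/4$.

In both cases $\max_j|\mu_j|\ge4\sqrt{\log n}$ with high probability, and Lemma 1(c) completes the proof. ∎
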